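\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\allowdisplaybreaks
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\title[Dimension-free SGD Inference for Least-squares]{Optimal Berry--Esseen Bounds for Linear Functionals of\\ Online Least-squares SGD in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the worst-case rate of normal approximation for a linear functional of the last iterate of online least-squares stochastic gradient descent (SGD) in a possibly misspecified linear model. After $t$ steps with final step size $\eta_t$, the Kolmogorov distance to the normal law is of order at most $(\eta_t\|A\|+1/t)^{1/2}$, where $A$ is the second moment matrix of the covariates. The bound involves neither the dimension $d$ nor the smallest eigenvalue of $A$. It needs only slightly more than six moments, and it allows step sizes of order $1/\tr A$. We prove a matching lower bound for all $t$ and $d$, and we find the optimal exponent under weaker moment conditions. For the steps $\eta_i\propto d^{-1/2}i^{-\alpha}$ of Agrawalla, Balasubramanian and Ghosal, the exact rate is $d^{-1/4}t^{-\alpha/2}$, whereas their bound is never smaller than $d^{1/8}t^{-\alpha/4}$. Another schedule gives the rate $t^{-1/2}$ around the true parameter as soon as $t\gtrsim d\log d$. The same rates hold after studentization by a one-pass variance estimator that uses $\mathcal O(d)$ memory.
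\end{abstract}

\maketitle

\section{Introduction}

A confidence interval computed from SGD is reliable only if the iterate is close to Gaussian at the sample size and dimension actually used. We study this question for linear regression without assuming that the linear model is correct. Let $(X,Y)\in\mathbb R^d\times\mathbb R$ be square integrable with $A:=\E[XX^\top]$ invertible, and put
\[
\beta^*:=\operatorname*{arg\,min}_{\theta}\E(Y-\langle X,\theta\rangle)^2,\qquad \epsilon:=Y-\langle X,\beta^*\rangle ,
\]
so that $\E[\epsilon X]=0$. Given independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)$, online SGD computes
\begin{equation}\label{eq:sgd}
\theta_i=\theta_{i-1}+\eta_iX_i(Y_i-\langle X_i,\theta_{i-1}\rangle),\qquad 1\le i\le t.
\end{equation}
Our object is the law of $\langle a,\theta_t\rangle$ for a fixed vector $a\neq0$.

Agrawalla, Balasubramanian and Ghosal \cite{ABG} proved that this law is approximately normal when $t\gtrsim d^{1+\delta}$. They take $\eta_i=\eta d^{-1/2}i^{-\alpha}$ with $\frac12<\alpha<1$ and assume $4m$ moments for some $m\ge2$. Up to logarithms, their Berry--Esseen bound is at least $(dt^{-2\alpha})^{m/(8m+4)}$. This quantity increases with $d$, and its exponent in $t$ stays below $1/4$ however many moments are available. We show that the true worst-case error for this schedule decreases with $d$, and we identify it exactly.

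\medskip
\textbf{Our Contributions.}
\begin{enumerate}[leftmargin=0.25in]
\item We prove a Berry--Esseen bound for a general class of step sizes (Theorems \ref{thm:main} and \ref{thm:true}) and a lower bound of the same order (Theorem \ref{thm:lower}).

\smallskip
\noindent\textbf{\textit{Informal Statement.}} \emph{Suppose that $\epsilon$ and the standardized projections of $X$ have $2p$ bounded moments, where $p>2$ and $p\ne3$. Suppose that the steps decrease slowly and $\eta_1\lesssim1/\tr A$. Then, for all $t$ and $d$,}
\[
\sup_{\gamma\in\mathbb R}\Big|\PP\Big(\frac{\langle a,\theta_t\rangle-\E\langle a,\theta_t\rangle}{\sqrt{\Var\langle a,\theta_t\rangle}}\le\gamma\Big)-\Phi(\gamma)\Big|\lesssim\Big(\eta_t\|A\|+\frac1t\Big)^{\min\{1,\,p-2\}/2}.
\]
\emph{Centering at $\langle a,\beta^*\rangle$ adds a term that decays exponentially in $\lambda_{\min}(A)\sum_i\eta_i$.}

\item For the algorithm and hypotheses of \cite{ABG}, we obtain the optimal rate $d^{-1/4}t^{-\alpha/2}$ (Corollary \ref{cor:abg}). With eight moments, the bound of \cite{ABG} is at least $d^{1/10}t^{-\alpha/5}$. A different schedule gives the rate $t^{-1/2}$ once $t\gtrsim d\log d$ (Corollary \ref{cor:root}). Within our class of step sizes, this sample size is necessary.

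\item We construct an online variance estimator that preserves these rates (Theorem \ref{thm:var}).
\end{enumerate}

Two standard methods do not give these results. General martingale Berry--Esseen theorems cannot beat the exponent $1/4$ under moment conditions alone \cite{Bol82}. Linearizing \eqref{eq:sgd} leaves, for isotropic designs, a remainder of relative size $\sqrt{\eta_td}$, which does not vanish when $\eta_t\asymp1/d$. We apply Stein's method to the exact iterate. The effect of one observation is then a bilinear expression in two independent vectors, one depending on the past and one on the future. The quadratic forms of these vectors that enter the proof concentrate at a dimension-free rate, even when the vectors themselves do not.

\subsection{Related Works}

\textbf{SGD analyses.} Step sizes of order $1/\tr A$ are standard in risk bounds for least-squares SGD \cite{BM,Zou}. When $t$ is proportional to $d$, the risk follows a Volterra equation \cite{CP}. Our moment bounds use discrete inequalities of the same type.

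\textbf{Growing-dimensional inference.} The closest work is \cite{ABG}. We take from it the reverse-time martingale representation of $\langle a,\theta_t\rangle$, and the idea of estimating the variance by running the backward recursion on fresh data. Chang, Kuchibhotla and Rinaldo \cite{CKR} treat a bias-corrected least-squares estimator, which needs $t\gtrsim d^{3/2}$.

\textbf{Non-asymptotic rates for SGD CLTs.} In fixed dimension, the order $\sqrt\eta$ for a constant step $\eta$ is known. Sheshukova, Durmus, Khusainov and Samsonov \cite{SDKS} prove it for online regression with bounded covariates. They approximate the whole vector in convex distance, with constants polynomial in $d$ and $1/\lambda_{\min}(A)$, and obtain $\sqrt{\log t/t}$ after tuning. Wasserstein bounds appear in \cite{Haque,Seo,Wang}. The lower bounds in \cite{Haque,Seo} come from third moments, as ours does. Li and Wu \cite{LW} give a total variation expansion for Gaussian regression errors. For averaged iterates, see \cite{BMNS,SZ}. To our knowledge, no earlier bound for \eqref{eq:sgd} has order $\sqrt{\eta_t}$ uniformly in $d$.

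\section{Dimension-free Central Limit Theorem for Online SGD}

We write $|u|_B^2:=u^\top Bu$, $\|B\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. We also put $\lambda:=\lambda_{\min}(A)$ and $\eta_{j:k}:=\sum_{l=j}^k\eta_l$.

\subsection{Assumptions}

\begin{assumption}\label{as}
There are $p\in(2,4]$, $K\ge1$ and $\sigma,\sigma_0>0$ such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item \textbf{Covariate Moments.} $\|u^\top X\|_{2p}\le K|u|_A$ for all $u$.
\item \textbf{Error Moments.} $\|\epsilon\,u^\top X\|_p\le K\sigma|u|_A$ for all $u$.
\item \textbf{Non-degenerate Error.} $\E[\epsilon^2XX^\top]\succeq\sigma_0^2A$.
\item \textbf{Step Sizes.} The steps are deterministic, $\eta_1\ge\dots\ge\eta_t>0$, and
\begin{equation}\label{eq:steps}
K^4\eta_1\tr A\le c_0,\qquad \eta_j\le2\eta_k\exp(\lambda\eta_{j+1:k}/4)\quad\text{for all }j\le k.
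\end{equation}
Here $c_0>0$ is a small absolute constant.
\end{enumerate}
\end{assumption}

\noindent\textbf{Comparison with earlier assumptions.} Condition (ii) follows from (i) if $\|\epsilon\|_{2p}\le\sigma$. The hypotheses of \cite{ABG} imply (i)--(iii) with $p=4$. They also imply (iv) for the second half of the run, which is all that we need. The second inequality in \eqref{eq:steps} holds, whatever the value of $\lambda$, if the steps vary by a factor of at most two. Note that (ii) and (iii) force $\sigma_0\le K\sigma$.

\subsection{Berry--Esseen Bounds and Their Optimality}

For a random variable $U$, let $\mathsf D(U):=\sup_\gamma|\PP(U\le\gamma)-\Phi(\gamma)|$. Define
\[
d_K:=\mathsf D\Big(\frac{\langle a,\theta_t-\E\theta_t\rangle}{\sqrt{\Var\langle a,\theta_t\rangle}}\Big),\qquad
d_K^{true}:=\mathsf D\Big(\frac{\langle a,\theta_t-\beta^*\rangle}{\sqrt{\Var\langle a,\theta_t\rangle}}\Big),
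\]
\[
\omega:=\Big(K^4\eta_t\|A\|+\frac1t\Big)^{1/2},\qquad \nu:=\min\{1,p-2\}.
\]
Constants $C_p$ depend only on $p$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold with $p\neq3$. Let $\theta_0$ be deterministic, put $\rho:=\sigma+K|\theta_0-\beta^*|_A$, and suppose that
\begin{equation}\label{eq:path}
\Cov\big(X(Y-X^\top\E\theta_k)\big)\succeq\sigma_0^2A\qquad\text{for }0\le k<t.
\end{equation}
Then, for all $t,d\ge1$ and $a\ne0$,
\[
d_K\le C_p\Big(\frac{K\rho}{\sigma_0}\Big)^{2+\nu}\omega^\nu .
\]
For $p=3$, the same bound holds with $\omega\log(e+1/\omega)$ in place of $\omega^\nu$.
\end{theorem}

Condition \eqref{eq:path} follows from Assumption \ref{as}(iii) if $\theta_0=\beta^*$ or if $\E[\epsilon\mid X]=0$. It also holds if $\Var(Y\mid X)\ge\sigma_0^2$. The proof of Theorem \ref{thm:main} is in Appendix \ref{app:steps}.

The next theorem centers at the true parameter and does not need \eqref{eq:path}. Its starting point may be random, for example the output of an earlier phase of SGD with arbitrary steps.

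\begin{theorem}\label{thm:true}
Let Assumption \ref{as} hold with $p\ne3$. Let $\theta_0$ be independent of $Z_1,\dots,Z_t$, with $\E|\theta_0-\beta^*|^2\le R_0^2$. Suppose that
\[
\lambda\eta_{1:t}\ge1\qquad\text{and}\qquad r:=\frac{R_0\,e^{-\lambda\eta_{1:t}/2}}{\sigma_0\sqrt{\eta_t}}\le\frac14 .
\]
Then $\omega^2\le4K^4\eta_t\|A\|$, and for all $a\neq0$,
\[
d_K^{true}\le C_p\Big(\frac{K\sigma}{\sigma_0}\Big)^{2+\nu}\omega^\nu+8r^{2/3}.
\]
\end{theorem}

The order $\omega^\nu$ cannot be improved in any dimension.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c_1>0$ with the following property. Let $p\in(2,4]$ and $t,d\ge1$. Let the steps satisfy Assumption \ref{as}(iv) for $A=I_d$ and $K=2$, and let $\eta_1d\le c_1$. Then there is a law satisfying Assumption \ref{as} with $A=I_d$, $K=2$, $\sigma=4$ and $\sigma_0=1$ such that, for $\theta_0=\beta^*$ and $a=\mathbf e_1$,
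\[
d_K=d_K^{true}\ge c\,\omega^\nu .
\]
For $p\ge3$, this law depends only on $d$ and has moments of all orders.
\end{theorem}

We record two consequences. The first concerns exactly the setting of the main theorem of \cite{ABG}, whose hypotheses are restated in Appendix \ref{app:bias}.

\begin{corollary}\label{cor:abg}
Let $\eta_i=\eta d^{-1/2}i^{-\alpha}$, and let \cite[Assumption 2.1]{ABG} hold, with $\sigma$ as defined there. Let $K$ and $\sigma_0$ be the best constants in Assumption \ref{as}(i) and (iii) for $p=4$. Then, for all large $t,d$ and all $a\ne0$,
\[
d_K^{true}\le C\,K^5(\sigma/\sigma_0)^3\,d^{-1/4}t^{-\alpha/2}.
\]
For $\eta=1$, $a=\mathbf e_1$ and the law of Theorem \ref{thm:lower} with $p=4$, we also have $d_K^{true}\ge c\,d^{-1/4}t^{-\alpha/2}$.
\end{corollary}

\begin{corollary}\label{cor:root}
Let Assumption \ref{as}(i)--(iii) hold with $p>3$. Suppose that $K$, $\sigma/\sigma_0$ and $\|A\|/\lambda$ are at most $M$, and that $\theta_0$ is deterministic with $\lambda|\theta_0-\beta^*|^2\le\sigma_0^2t^M$. Take
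\[
\eta_i^{-1}=c_0^{-1}K^4\tr A+\tfrac\lambda4\,(i-t/2)_+ .
\]
There is $C=C(p,M)$ such that, whenever $t\ge Cd\log(2d)$,
\[
d_K^{true}\le\frac C{\sqrt t}\qquad\text{and}\qquad\Var\langle a,\theta_t\rangle\le\frac{C\sigma^2|a|^2}{\lambda t}.
\]
\end{corollary}

Theorem \ref{thm:true} and the corollaries are proved in Appendix \ref{app:bias}. Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}.

\medskip
\noindent\textbf{Remark 1 (No relation between $t$ and $d$).} For the constant step $c_0/(K^4\tr A)$ we have $\omega^2\le\|A\|/\tr A+1/t$. Thus, if $K\rho/\sigma_0$ is bounded, Theorem \ref{thm:main} gives a CLT around the mean whenever $t$ and the effective rank $\tr A/\|A\|$ tend to infinity. This includes $t\asymp d$, $t\ll d$, and arbitrarily ill-conditioned designs.

\medskip
\noindent\textbf{Remark 2 (Necessity of $d\log d$).} Take the law of Theorem \ref{thm:lower} with $p=4$, and let $a=\theta_0-\beta^*=\mathbf e_1$. For any steps allowed by Assumption \ref{as}, the bias is $\prod_i(1-\eta_i)\ge e^{-t/d}$. By \eqref{eq:varup} below, the variance is at most $C/d$. If $t\le\frac13d\log d$, the bias therefore exceeds $cd^{1/6}$ standard deviations, and $d_K^{true}\to1$ as $d\to\infty$.

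\medskip
\noindent\textbf{Remark 3 (Scope of optimality).} Our optimality claims concern $t$, $d$ and the step sizes. The powers of $K$ and $\sigma/\sigma_0$ are not optimized, and our comparisons with \cite{ABG} treat these quantities as bounded, as in Remark 1 of that paper. At the single exponent $p=3$, our upper and lower bounds differ by a logarithm.

\section{Online Variance Estimation}

Squared residuals from a single pilot estimate overstate the noise by the pilot's excess risk, which is of relative order $\eta_t\tr A$. We avoid this bias by multiplying the residuals of two independent pilots.

\medskip
\noindent\textbf{The estimator.} Consider a stream of four batches of $t$ observations. The last batch is $Z_1,\dots,Z_t$ and produces $\theta_t$. Its starting point $\theta_0$ may depend on the first three batches, so SGD can run through the whole stream. Alongside it, we do the following.

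On each of the first two batches, run \eqref{eq:sgd} with steps $\eta_1,\dots,\eta_t$ from a deterministic point $\vartheta$. Call the outputs $\theta'$ and $\theta''$. On the third batch, start from $u=a$ and $\hat V=0$. For $k=t,t-1,\dots,1$, read the next observation $(X,Y)$ and update
\[
\hat V\leftarrow\hat V+\eta_k^2(X^\top u)^2(Y-X^\top\theta')(Y-X^\top\theta''),\qquad u\leftarrow u-\eta_k(X^\top u)X .
\]
The data are read once, in order of arrival. The cost is $\mathcal O(td)$ time and $\mathcal O(d)$ memory.

\begin{theorem}\label{thm:var}
Under the hypotheses of Theorem \ref{thm:true}, if $|\vartheta-\beta^*|\le R_0$, then
\[
\sup_{\gamma\in\mathbb R}\Big|\PP\Big(\langle a,\theta_t-\beta^*\rangle\le\gamma\sqrt{\max\{\hat V,0\}}\Big)-\Phi(\gamma)\Big|\le C_p\Big(\frac{K\sigma}{\sigma_0}\Big)^4\big(\omega^\nu+r^{2/3}\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:var}.

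\medskip
\noindent\textbf{Remark 4 (Coverage error).} The proof of Corollary \ref{cor:abg} works equally with the last quarter of the run in place of the last half. Hence the data-driven interval has coverage error $\mathcal O(d^{-1/4}t^{-\alpha/2})$ for the schedule of \cite{ABG}. In \cite[Theorem 3.1]{ABG}, variance estimation adds an error of $d^{1/8}t^{-(1-\alpha)/4}$, up to logarithms. In the setting of Corollary \ref{cor:root}, the coverage error is $\mathcal O(t^{-1/2})$.

\section{Conclusion}

The worst-case accuracy of the normal approximation to $\langle a,\theta_t\rangle$ is determined by $\eta_t\|A\|+1/t$. The dimension matters only through the stability of the recursion and the time needed to forget the starting point. Two questions remain:
\begin{itemize}[leftmargin=0.25in]
\item whether the logarithm at $p=3$ can be removed;
\item whether the bound persists up to the exact threshold of mean-square stability.
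\end{itemize}

\appendix

\section{Proof Steps for the Dimension-free SGD CLT}\label{app:steps}

We use the notation
\[
H:=K^2A,\quad h:=\eta_t,\quad w_k:=\eta_k/h\ge1,\quad \tau:=K^4\eta_1\tr A,\quad q:=p/2,\quad\bar\omega:=\omega^{2-4/p}.
\]
Constants $C,c>0$ are absolute unless stated otherwise. We choose $c_0\le1/2$ so small that the finitely many conditions of the form $C\tau\le1/2$ below hold. Then $\eta_k\|A\|\le1/2$, $w_{k-1}\le3w_k$ and $\omega\le\sqrt2$. Consequently $\omega\le2\bar\omega$ and $\bar\omega^q=\omega^{p-2}\le2\omega^\nu$.

The operator $\E_k$ integrates over $Z_k$ alone. A \emph{conditional} norm is a norm taken under $\E_k$. Put
\[
\Omega_k:=X_kX_k^\top-A,\qquad\zeta_k(z):=\epsilon_kX_k-\Omega_kz,\qquad P_{j,k}:=\prod_{l=j+1}^k(I-\eta_lA).
\]
By H\"older's inequality, for deterministic $u$ and $z$,
\begin{equation}\label{eq:mom}
\|u^\top\Omega_kz\|_p\le2|u|_H|z|_H,\qquad\|u^\top\zeta_k(z)\|_p\le|u|_H(\sigma+2|z|_H).
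\end{equation}

\subsection*{Step 1: The Forward and Backward Recursions}

Let $\Delta_k:=\theta_k-\beta^*$, $m_k:=\E\Delta_k=P_{0,k}\Delta_0$ and $\Sigma_k:=\Cov(\Delta_k)$. Define
\[
u_t:=a,\qquad u_{k-1}:=(I-\eta_kX_kX_k^\top)u_k,\qquad\bar u_k:=\E u_k=P_{k,t}a .
\]
The three variables $\Delta_{k-1}$, $Z_k$ and $u_k$ are independent, and all $\Delta_k$ and $u_k$ lie in $L^p$. From \eqref{eq:sgd},
\begin{align}
\Delta_k-m_k&=(I-\eta_kA)(\Delta_{k-1}-m_{k-1})+\eta_k\zeta_k(\Delta_{k-1})\label{eq:rec1}\\
&=(I-\eta_kX_kX_k^\top)(\Delta_{k-1}-m_{k-1})+\eta_k\zeta_k(m_{k-1}).\label{eq:rec2}
\end{align}
For a deterministic sequence $F=(F_k)$ of positive semidefinite matrices, put
\[
L_k^F:=-2\eta_k\langle F_{k-1}(I-\eta_kA)u_k,\Omega_ku_k\rangle,\qquad
N_k^F:=\eta_k^2\big(|\Omega_ku_k|^2_{F_{k-1}}-\E_k|\Omega_ku_k|^2_{F_{k-1}}\big).
\]
Both have $\E_k$-mean zero. Expanding the square gives
\begin{equation}\label{eq:LN}
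|u_{k-1}|^2_{F_{k-1}}=\E_k|u_{k-1}|^2_{F_{k-1}}+L_k^F+N_k^F .
\end{equation}
Finally, set $s^2:=a^\top\Sigma_ta$, $W:=\langle a,\Delta_t-m_t\rangle/s$ and
\[
v^2:=h^2\sum_{n=0}^{t-1}a^\top H(I-hA)^na=K^2h\,a^\top\big(I-(I-hA)^t\big)a .
\]

\begin{lemma}\label{lem:rep}
Let $M_k:=\eta_k\langle u_k,\zeta_k(m_{k-1})\rangle/s$ and $D_k:=W-\E_kW$. Then
\begin{equation}\label{eq:rep}
W=\sum_kM_k,\qquad D_k=\frac{\eta_k}s\langle u_k,\zeta_k(\Delta_{k-1})\rangle,\qquad
\sum_k\E_kM_k^2=1+\frac1{s^2}\sum_k(L_k^\Sigma+N_k^\Sigma).
\end{equation}
Moreover, under \eqref{eq:path},
\begin{equation}\label{eq:varlow}
\frac{s^2}{\sigma_0^2}\ge\sum_k\eta_k^2|\bar u_k|_A^2\ge\frac h2\,a^\top(I-P_{0,t}^2)a\ge\frac{v^2}{2K^2}>0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rec2}, $\langle u_k,\Delta_k-m_k\rangle=\langle u_{k-1},\Delta_{k-1}-m_{k-1}\rangle+sM_k$. Hence
\[
sW=\langle u_k,\Delta_k-m_k\rangle+s\sum_{j>k}M_j\qquad\text{for }0\le k\le t.
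\]
The case $k=0$ is the first identity, which is the representation of \cite{ABG}. Neither $u_k$ nor the last sum involves $Z_k$, so \eqref{eq:rec1} gives the second identity.

The two terms in \eqref{eq:rec2} are uncorrelated, because $\Delta_{k-1}-m_{k-1}$ is centered and independent of $Z_k$. Therefore $|u_k|^2_{\Sigma_k}=\E_k|u_{k-1}|^2_{\Sigma_{k-1}}+s^2\E_kM_k^2$. Inserting \eqref{eq:LN} and summing over $k$ gives the third identity.

Taking expectations in this sum shows that $s^2=\sum_k\eta_k^2\E\langle u_k,\zeta_k(m_{k-1})\rangle^2$. Condition \eqref{eq:path} says that $\Cov\zeta_k(m_{k-1})\succeq\sigma_0^2A$. With Jensen's inequality, this gives the first inequality in \eqref{eq:varlow}. The other two follow from $P_{k,t}^2-P_{k-1,t}^2\preceq2\eta_kAP_{k,t}^2$ and $P_{0,t}^2\preceq(I-hA)^t$.
\end{proof}

\subsection*{Step 2: Applying Stein's Method}

The next lemma adapts known techniques to our setting. Pairing martingale differences with single-coordinate differences is in the spirit of \cite{Cha}. The self-bounding smoothing argument follows \cite{Bol84,RR}. We treat the terms $N_k$ separately from $R$ because they need not be square integrable.

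\begin{lemma}\label{lem:stein}
Let $W,M_k,N_k,R$ be integrable functions of $Z_1,\dots,Z_t$ with $\E W^2=1$ and $\E_kM_k=\E_kN_k=0$. Put $D_k:=W-\E_kW$, and suppose that
\[
W=\sum_kM_k,\qquad\sum_k\E_k[M_kD_k]=1+\sum_kN_k+R .
\]
Let $b_k\in L^2$ be nonnegative variables and $\mathcal G_k$ be events, neither depending on $Z_k$. Suppose that
\[
\max\{\E_k|M_k|^p,\ \E_k|D_k|^p,\ \E_k|N_k|^{q}\}\le b_k^p,
\]
and that $b_k\le\delta$ on $\mathcal G_k$ for a constant $\delta>0$. If $p\neq3$, then for every $\Gamma\ge1$,
\[
\mathsf D(W)\le C_p(\Gamma\delta^\nu+\mathcal R),\qquad
\mathcal R:=\E|R|+\sum_k\E[b_k^2\one_{\mathcal G_k^c}]+\E\Big(\sum_kb_k^2\one_{\mathcal G_k}-\Gamma\Big)_+ .
\]
If $p=3$, the same holds with $\delta\log(e+1/\delta)$ in place of $\delta^\nu$.
\end{lemma}

\subsection*{Step 3: Moment and Concentration Bounds}

Define
\[
x_k:=\eta_k|u_k|_H,\qquad\tilde x_k:=\eta_k|u_k-\bar u_k|_H,\qquad y_k:=|\Delta_k-m_k|_H .
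\]
The following lemmas hold under Assumption \ref{as}, for deterministic $\theta_0$.

\begin{lemma}\label{lem:B}
We have $h|a|_H\le\omega v$. There are deterministic matrices $B_0=0,B_1,\dots,B_t$, commuting with $A$, such that $|a|^2_{B_t}\le12v^2$ and, for $k\ge1$,
\begin{gather}
(I-\eta_kA)^2B_{k-1}+w_k\eta_k^2H\preceq B_k,\qquad\eta_k^2H\preceq\omega^2B_k,\label{eq:B1}\\
\tr(HB_k)\le12\tau w_k,\qquad\|H^{1/2}B_kH^{1/2}\|\le12w_k^2\omega^2.\label{eq:B2}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:fwd}
For $1\le k\le t$,
\[
\|y_k\|_p\le\rho,\qquad\Sigma_k\preceq16\rho^2B_k,\qquad\E[y_k^2\one\{y_k>2\rho\}]\le C\rho^2w_k\omega^{p-2}.
\]
\end{lemma}

In particular,
\begin{equation}\label{eq:varup}
s^2\le192\rho^2v^2\le192K^2\rho^2h|a|^2 .
\end{equation}

\begin{lemma}\label{lem:bwd}
We have
\[
\sum_kw_k^2\|x_k\|_p^2\le Cv^2,\qquad\max_kw_k\|x_k\|_p\le C\omega v,\qquad\sum_k\|\tilde x_k\|_p^2\le C\tau v^2 .
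\]
Only parts (i) and (iv) of Assumption \ref{as} are needed here.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\Xi:=\max_{0\le k\le t}\big(|u_k|^2_{B_k}+\frac12\sum_{j>k}w_jx_j^2\big)$. Then $\|(\Xi-12v^2)_+\|_q\le C\bar\omega v^2$. If $0\preceq F_k\preceq B_k$ for all $k$, then
\[
\Big\|\sum_kL_k^F\Big\|_q\le C\omega v^2,\qquad\Big\|\sum_kN_k^F\Big\|_q\le C\bar\omega v^2 .
\]
\end{lemma}

Lemmas \ref{lem:stein}--\ref{lem:conc} are proved in Appendix \ref{app:lemmas}. We also use the following consequence of Minkowski's inequality in $L^q$. For a random vector $\xi$ and a matrix $Q\succeq0$,
\begin{equation}\label{eq:trace}
\|\langle\xi,z\rangle\|_p\le|z|_Q\ \text{ for all }z\quad\Longrightarrow\quad\big\||\xi|\big\|_p^2\le\tr Q .
\end{equation}
Together with \eqref{eq:mom}, this gives
\begin{equation}\label{eq:heavy}
\big(\E_k(\eta_k^2|\Omega_ku_k|_Q^2)^q\big)^{1/q}\le4x_k^2\tr(HQ).
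\end{equation}

\subsection*{Step 4: Completing the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Lambda:=K\rho/\sigma_0\ge1$. By \eqref{eq:varlow}, $\rho^2v^2/s^2\le2\Lambda^2$. Since
\[
D_k-M_k=-\eta_k\langle\Omega_ku_k,\Delta_{k-1}-m_{k-1}\rangle/s,
\]
Lemma \ref{lem:rep} gives the decomposition required in Lemma \ref{lem:stein}, with
\[
N_k:=\frac{N_k^\Sigma}{s^2},\qquad R:=\frac1{s^2}\sum_kL_k^\Sigma+\sum_k\langle g_k,\Delta_{k-1}-m_{k-1}\rangle,\qquad g_k:=-\frac{\eta_k}s\E_k[M_k\Omega_ku_k].
\]

\emph{Conditional moments.} Note that $|m_k|_H\le|\Delta_0|_H$. By \eqref{eq:mom}, the conditional $L^p$ norms of $M_k$ and $D_k$ are at most $2\rho x_k/s$ and $2(\rho+y_{k-1})x_k/s$, respectively. Also $\tr(H\Sigma_{k-1})=\E y_{k-1}^2\le\rho^2$. So by \eqref{eq:heavy}, the conditional $L^q$ norm of $N_k$ is at most $8\rho^2x_k^2/s^2$. We may therefore take
\[
b_k:=3(\rho+y_{k-1})x_k/s,\qquad\mathcal G_k:=\{x_k^2\le24\omega^2v^2,\ y_{k-1}\le2\rho\},\qquad\delta:=63\Lambda\omega .
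\]

\emph{The term $R$.} The vector $g_k$ is a function of $u_k$, so it is independent of $\Delta_{k-1}$. By Cauchy--Schwarz and \eqref{eq:mom}, $|g_k|_{H^{-1}}\le4\rho x_k^2/s^2$. Lemma \ref{lem:fwd} and \eqref{eq:B2} give
\[
\E|\langle g_k,\Delta_{k-1}-m_{k-1}\rangle|\le\E|g_k|_{\Sigma_{k-1}}\le C\rho^2w_k\omega\,\E x_k^2/s^2 .
\]
Sum over $k$ using Lemma \ref{lem:bwd}, and apply Lemma \ref{lem:conc} with $F=\Sigma/(16\rho^2)$. This yields $\E|R|\le C\Lambda^2\omega$.

\emph{The other terms of $\mathcal R$.} By \eqref{eq:B1} and the definition of $\Xi$, we have $x_k^2\le\omega^2\Xi$ and $\sum_kx_k^2\le2\Xi$. Lemma \ref{lem:conc} gives
\[
\E[\Xi\one\{\Xi>24v^2\}]\le2(12v^2)^{1-q}\,\E(\Xi-12v^2)_+^q\le C\omega^{p-2}v^2 .
\]
Next,
\[
b_k^2\one_{\mathcal G_k^c}\le Cs^{-2}x_k^2\big(y_{k-1}^2\one\{y_{k-1}>2\rho\}+\rho^2\one\{\Xi>24v^2\}\big).
\]
Since $x_k$ and $y_{k-1}$ are independent, Lemmas \ref{lem:fwd} and \ref{lem:bwd} give $\sum_k\E[b_k^2\one_{\mathcal G_k^c}]\le C\Lambda^2\omega^{p-2}$. Finally, $\sum_kb_k^2\one_{\mathcal G_k}\le324\Lambda^2\Xi/v^2$. With $\Gamma:=24\cdot324\Lambda^2$, the last term of $\mathcal R$ is also at most $C\Lambda^2\omega^{p-2}$.

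Thus $\mathcal R\le C\Lambda^2\omega^\nu$ and $\Gamma\delta^\nu\le C\Lambda^{2+\nu}\omega^\nu$. Lemma \ref{lem:stein} completes the proof. For $p=3$, use also $\delta\ge\omega$.
\end{proof}

\section{Bounding the Bias (Proofs of Theorem \ref{thm:true} and the Corollaries)}\label{app:bias}

\begin{proof}[Proof of Theorem \ref{thm:true}]
By \eqref{eq:steps} and $\lambda\eta_{1:t}\ge1$,
\[
2ht\ge\sum_j\eta_je^{-\lambda\eta_{j+1:t}/4}\ge\int_0^{1/\lambda}e^{-\lambda x/4}\,dx\ge\frac3{4\lambda}.
\]
Hence $1/t\le3h\lambda$, and so $\omega^2\le4K^4h\|A\|$.

Let $\Delta_t^\circ$ be the error of SGD run on the same data from $\beta^*$. Put $s_\circ^2:=\Var\langle a,\Delta^\circ_t\rangle$ and $W^\circ:=\langle a,\Delta_t^\circ\rangle/s_\circ$. Theorem \ref{thm:main} applies to $W^\circ$ with $\rho=\sigma$. By linearity, $\langle a,\Delta_t\rangle=s_\circ W^\circ+\langle u_0,\Delta_0\rangle$. For deterministic $z$,
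\begin{equation}\label{eq:contract}
\E|(I-\eta_kXX^\top)z|^2\le|z|^2-\eta_k(2-K^4\eta_k\tr A)|z|_A^2\le e^{-\lambda\eta_k}|z|^2 .
\end{equation}
So $\E|u_0|^2\le e^{-\lambda\eta_{1:t}}|a|^2$. On the other hand, \eqref{eq:varlow} and $\|P_{0,t}\|\le e^{-1}$ give $s_\circ^2\ge\sigma_0^2h|a|^2/4$. Since $u_0$ and $\Delta_0$ are independent,
\begin{equation}\label{eq:couple}
\|\langle a,\Delta_t\rangle/s_\circ-W^\circ\|_2\le2r .
\end{equation}
With $s^2=\Var\langle a,\theta_t\rangle$, it follows that $|s/s_\circ-1|\le2r\le1/2$ and $\|\langle a,\Delta_t\rangle/s-W^\circ\|_2\le8r$.

Chebyshev's inequality and the Lipschitz continuity of $\Phi$ give $|\mathsf D(U)-\mathsf D(U')|\le2\|U-U'\|_2^{2/3}$ for any $U,U'$. Therefore
\begin{equation}\label{eq:twosided}
|d_K^{true}-\mathsf D(W^\circ)|\le8r^{2/3},
\end{equation}
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:abg}]
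In this proof, constants may depend on $\alpha$ and on the constants in \cite[Assumption 2.1]{ABG}. That assumption fixes $m\ge2$ and sets $\sigma=\|\epsilon\|_{4m}$ and $\bar\lambda=\sup_{|u|=1}\|u^\top X\|_{4m}^2$. It requires
\[
\lambda_{\min}(\E[\epsilon^2XX^\top])>\sigma_{\min}^2\lambda,\qquad\eta\bar\lambda\le C,\qquad|\Delta_0|^2\le\eta\sigma^2(td)^C,
\]
\[
\frac{\log^2(td)\,d^{1/2}}{\eta\lambda\,t^{1-\alpha}}\to0,\qquad\frac{\sigma^2\log^2(td)\,d^{1/2}}{\sigma_{\min}^2(\eta\lambda)^3\,t^{\alpha}}\to0 .
\]
Thus Assumption \ref{as}(i)--(iii) holds with $p=4$, $K^2\le\bar\lambda/\lambda$ and $\sigma_0^2\ge\sigma_{\min}^2\lambda/\bar\lambda$. Since $\sigma_{\min}^2\lambda\le\sigma^2\bar\lambda$, the second limit implies $(\eta\lambda)^{-2}d^{1/2}t^{-\alpha}\to0$. It also implies $\sigma^2/\sigma_0^2\le Ct$.

Let $n:=\lfloor t/2\rfloor$. We apply Theorem \ref{thm:true} to steps $n+1,\dots,t$, with starting point $\theta_n$. These steps vary by a factor of at most two, and
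\[
K^4\eta_{n+1}\tr A\le2(\eta\bar\lambda)^3(\eta\lambda)^{-2}d^{1/2}t^{-\alpha}\to0 .
\]
So \eqref{eq:steps} holds for large $t,d$. The first limit gives $\lambda\eta_{n+1:t}\ge\log^2(td)$ for large $t,d$.

For large $d$, we have $\|I-\eta_kA\|\le1$ for every $k\ge1$. The identity $\Delta_k=(I-\eta_kA)\Delta_{k-1}+\eta_k\zeta_k(\Delta_{k-1})$ then gives
\[
\E|\Delta_k|^2\le(1+2\eta_k^2d\bar\lambda^2)\,\E|\Delta_{k-1}|^2+2\eta_k^2d\bar\lambda\sigma^2 .
\]
Since $\sum_k\eta_k^2d\le C\eta^2$, we get $\E|\Delta_n|^2\le\eta\sigma^2(td)^C$. Hence $r^2\le(td)^Ce^{-\log^2(td)}$, and $r^{2/3}\le1/(td)$ for large $t,d$.

The upper bound now follows from Theorem \ref{thm:true}, because $\eta_t\|A\|\le Cd^{-1/2}t^{-\alpha}$. The lower bound follows from \eqref{eq:twosided} and Theorem \ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:root}]
Here constants depend on $p$ and $M$. We have $\eta_k^{-1}-\eta_{k-1}^{-1}\le\lambda/4$, so $\eta_{k-1}/\eta_k\le e^{\lambda\eta_{k-1}/4}$. Multiplying these bounds gives $\eta_j/\eta_k\le e^{1/4}e^{\lambda\eta_{j+1:k}/4}$. Thus \eqref{eq:steps} holds.

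For $t\ge Cd\log(2d)$, we have $c/t\le\lambda\eta_t\le8/t$ and $\lambda\eta_{1:t}\ge ct/d\ge(M+4)\log t$. Hence $\omega^2\le C/t$ and $r^2\le Ct^{-3}$. Theorem \ref{thm:true} gives the first claim. The second follows from $s\le2s_\circ$ and \eqref{eq:varup} applied to $s_\circ$.
\end{proof}

\section{Proofs for Lemmas in Appendix \ref{app:steps}}\label{app:lemmas}

\subsection{The Normal Approximation Lemma}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
We may assume $\Gamma\delta^\nu\le1$, so that $\delta\le1$. Fix $z\in\mathbb R$ and $\ell\ge\delta$. Let $g$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+\ell,\infty)$, and be linear in between. Let $G$ be standard normal, and let $f$ be the bounded solution of
\[
f'(x)-xf(x)=g(x)-\E g(G).
\]
For indicators of half-lines, the solution and its derivative are bounded by $1$ \cite[Lemma 2.3]{CGS}. Since $g$ is an average of such indicators, $|f|\le1$ and $|f'|\le1$. The equation then gives
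\begin{equation}\label{eq:fprime}
|f'(x+y)-f'(x)|\le\min\{2,\ (1+|x|)|y|+|g(x+y)-g(x)|\}.
\end{equation}

Write $W_k:=\E_kW$ and $T_k:=\E_k[M_kD_k]$. We have
\[
\E[M_kf(W_k)]=\E[N_kf'(W_k)]=0,\qquad\E[M_kD_kf'(W_k)]=\E[T_kf'(W_k)].
\]
It follows that
\begin{align*}
\E g(W)-\E g(G)={}&-\E[Rf'(W)]+\sum_k\E\big[(T_k-N_k)(f'(W)-f'(W_k))\big]\\
&-\sum_k\E\big[M_k\big(f(W)-f(W_k)-D_kf'(W_k)\big)\big].
\end{align*}
Put $J_k:=|T_k|+|N_k|+|M_kD_k|$ and $\Theta_k:=\sup_{|y|\le|D_k|}|f'(W_k+y)-f'(W_k)|\le2$. Then
\[
|\E g(W)-\E g(G)|\le\E|R|+\sum_k\E[J_k\Theta_k].
\]
By H\"older's inequality, $\E_k[J_k|D_k|^m]\le3b_k^{2+m}$ for $0\le m\le p-2$.

If $|x-z|>2\ell$, then $g(x+y)=g(x)$ unless $|y|\ge|x-z|/2$. So \eqref{eq:fprime} yields
\[
\Theta_k\le2(1+|W_k|)|D_k|^\nu+\Big(\frac{|D_k|}\ell\Big)^\nu\one\{|W_k-z|\le2\ell\}+\Big(\frac{2|D_k|}{|W_k-z|}\Big)^{p-2}\one\{|W_k-z|>2\ell\}.
\]
Define
\[
\psi(x):=(1+|x-z|/\ell)^{-(p-2)},\qquad\Psi(x):=\min\{1,\ \delta^\nu(1+|x|)+(\delta/\ell)^\nu\psi(x)\}.
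\]
The preceding bounds show that $\E_k[J_k\Theta_k]\le6b_k^2$ always, and that $\E_k[J_k\Theta_k]\le Cb_k^2\Psi(W_k)$ on $\mathcal G_k$.

For $|y|\le2\delta$ we have $\Psi(x)\le9\Psi(x+y)$. On $\mathcal G_k$, the event $|D_k|\le2\delta$ has conditional probability at least $3/4$. Hence $\Psi(W_k)\le12\,\E_k\Psi(W)$ on $\mathcal G_k$. Since $b_k^2\one_{\mathcal G_k}$ does not depend on $Z_k$, and $\Psi\le1$,
\[
|\E g(W)-\E g(G)|\le C\mathcal R+C\,\E\Big[\Psi(W)\sum_kb_k^2\one_{\mathcal G_k}\Big]\le C\mathcal R+C\Gamma\,\E\Psi(W).
\]

The function $\psi$ has total variation $2$, so $\E\psi(W)\le\E\psi(G)+2\mathsf D(W)$. We bound $\E\psi(G)$ in three cases.
\begin{itemize}[leftmargin=0.25in]
\item If $p>3$, then $\E\psi(G)\le\int\psi\le C_p\ell$.
\item If $p<3$, then $\E\psi(G)\le\ell^{p-2}\,\E|G-z|^{2-p}\le C_p\ell^{p-2}$.
\item If $p=3$, splitting at $|G-z|=1$ gives $\E\psi(G)\le C\ell\log(e+1/\delta)$.
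\end{itemize}
Replacing $g$ by the indicator of a half-line costs at most $\ell$. Taking the supremum over $z$, we obtain for $p\ne3$
\[
\mathsf D(W)\le\ell+C_p(\Gamma\delta^\nu+\mathcal R)+C'\Gamma(\delta/\ell)^\nu\,\mathsf D(W),
\]
with an absolute constant $C'\ge1$. Choose $\ell:=(2C'\Gamma)^{1/\nu}\delta$. The last term is then $\mathsf D(W)/2$. Also $\ell\le C_p\Gamma\delta^\nu$, because $\Gamma\delta^\nu\le1$ and $\nu\le1$. This proves the claim. The case $p=3$ differs only by the logarithmic factor.
\end{proof}

\subsection{Deterministic Bounds}

All matrices in this subsection commute with $A$. By \eqref{eq:steps}, for $1\le j\le k$ and $0\le m\le4$,
\begin{equation}\label{eq:P1}
(\eta_j/\eta_k)^mP_{j,k}\preceq2^mI,\qquad P_{j,k}\preceq(I-\eta_kA)^{k-j}.
\end{equation}
Telescoping gives
\begin{equation}\label{eq:P2}
\sum_{j=1}^k\eta_jAP_{j,k}\preceq I,\qquad\sum_{k=j+1}^t\eta_kAP_{j,k-1}\preceq I .
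\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:B}]
For $0<x\le1$ we have $(1-x)^t\le(1+tx)^{-1}$, so $\sum_{n<t}(1-x)^n\ge(x+1/t)^{-1}$. Applied to the eigenvalues of $hA$, this proves $h|a|_H\le\omega v$.

Let $\mu_k:=\max_{1\le j\le k}\eta_j\|P_{j,k}\|$. By \eqref{eq:P1}, $\eta_k\le\mu_k\le2\eta_k$. Define
\[
B_k:=\sum_{j=1}^kw_j\eta_j^2HP_{j,k}^2+\omega^{-2}\mu_k^2H .
\]
Since $(1-\eta_k\lambda)\mu_{k-1}\le\mu_k$, we get \eqref{eq:B1}. By \eqref{eq:P1} with $m=3$,
\[
B_k\preceq8w_k\eta_k^2H\sum_{n<k}(I-\eta_kA)^n+4\omega^{-2}\eta_k^2H .
\]
For $k=t$, this gives $|a|_{B_t}^2\le12v^2$. For every $k$, it gives $B_k\preceq12K^2w_k\eta_kI$, which implies \eqref{eq:B2}.
\end{proof}

\subsection{Moment and Concentration Bounds}

We use three standard inequalities. Let $(\xi_j)$ be martingale differences for a filtration $(\mathcal F_j)$, and let $S^*:=\max_n|\sum_{j\le n}\xi_j|$. If the $\xi_j$ are real and $1<q\le2$, then \cite{Burk}
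\begin{equation}\label{eq:mart}
\|S^*\|_q\le C\Big(\sum_j\E|\xi_j|^q\Big)^{1/q},\qquad\|S^*\|_q\le C\Big\|\Big(\sum_j\E[\xi_j^2\mid\mathcal F_{j-1}]\Big)^{1/2}\Big\|_q .
\end{equation}
If the $\xi_j$ take values in $\mathbb R^d$ and $2\le p\le4$, then \cite[Theorem 4.1]{Pin} gives, with $C$ independent of $d$,
\begin{equation}\label{eq:vec}
\|S^*\|_p^2\le C\sum_j\big\||\xi_j|\big\|_p^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:fwd}]
Fix $k$. By \eqref{eq:rec1}, $y_k=|S_k|$, where
\[
S_n:=\sum_{j\le n}\xi_j,\qquad\xi_j:=\eta_jH^{1/2}P_{j,k}\zeta_j(\Delta_{j-1}).
\]
By \eqref{eq:mom}, the conditional $L^p$ norm of $\langle\xi_j,z\rangle$ is at most $r_j|z|_{Q_j}$, where $r_j:=2(\rho+y_{j-1})$ and $Q_j:=\eta_j^2H^2P_{j,k}^2$. Put $\kappa_j:=\tr Q_j$. From \eqref{eq:P1} and \eqref{eq:P2},
\[
\sum_j\frac{w_j}{w_k}\kappa_j\le2\tau,\qquad\kappa_j\le2\tau\eta_k\|A\|\le w_k\omega^2,
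\]
\[
\sum_j\|Q_j\|\le4K^4\sum_{n\ge0}\min\{\eta_k^2\|A\|^2,n^{-2}\}\le12w_k\omega^2 .
\]
In the last line we used $x^2(1-x)^n\le n^{-2}$ for $x\in[0,1]$.

Suppose inductively that $\|y_j\|_p\le\rho$ for $j<k$, so that $\|r_j\|_p\le4\rho$. Then \eqref{eq:trace} and \eqref{eq:vec} give $\|S^*\|_p^2\le C\tau\rho^2\le\rho^2$. This proves the first claim. Orthogonality of martingale differences gives
\[
\Sigma_k\preceq16\rho^2\sum_j\eta_j^2HP_{j,k}^2\preceq16\rho^2B_k .
\]

For the last claim, write $y_k^2=\sum_j\E_j|\xi_j|^2+U_k$, where
\[
U_k:=\sum_j\big(|\xi_j|^2-\E_j|\xi_j|^2\big)+2\sum_j\langle S_{j-1},\xi_j\rangle .
\]
Apply the two inequalities in \eqref{eq:mart} to the two sums, in that order. By Cauchy--Schwarz,
\[
\|U_k\|_q\le C\rho^2\Big(\sum_j\kappa_j^q\Big)^{1/q}+C\|S^*\|_p\Big(\sum_j\|r_j\|_p^2\|Q_j\|\Big)^{1/2}\le C\rho^2w_k^{1/2}\bar\omega .
\]
Let $\bar y_j:=(y_j^2-\rho^2)_+$, so that $\bar y_0=0$. Since $\E_j|\xi_j|^2\le\kappa_j(16\rho^2+8\bar y_{j-1})$ and $32\tau\le1$,
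\[
\bar y_k\le8\sum_j\kappa_j\bar y_{j-1}+|U_k| .
\]
Put $y^*:=\max_{k\ge1}w_k^{-1/2}\|\bar y_k\|_q<\infty$. Using $(w_{j-1}/w_k)^{1/2}\le2w_j/w_k$, we get $y^*\le32\tau y^*+C\rho^2\bar\omega$. Hence $y^*\le C\rho^2\bar\omega$. On $\{y_k>2\rho\}$ we have $y_k^2\le2\rho^{2-p}\bar y_k^{\,q}$. The claim follows because $w_k^{q/2}\le w_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bwd}]
We have $u_j-\bar u_j=-\sum_{k>j}\eta_kP_{j,k-1}\Omega_ku_k$. This is a sum of martingale differences in reverse time. By \eqref{eq:vec} and \eqref{eq:heavy},
\[
w_j^2\|\tilde x_j\|_p^2\le C\sum_{k>j}(\eta_j/\eta_k)^4\eta_k^2\tr(H^2P_{j,k-1}^2)\,w_k^2\|x_k\|_p^2\le C\sum_{k>j}\kappa_{jk}\,w_k^2\|x_k\|_p^2,
\]
where $\kappa_{jk}:=\eta_k^2\tr(H^2P_{j,k-1})$. The second step uses $P_{j,k-1}\preceq2P_{j,k}$ and \eqref{eq:P1}. By \eqref{eq:P2} and monotonicity of the steps, all row sums and column sums of $(\kappa_{jk})$ are at most $\tau$.

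By \eqref{eq:P1},
\[
w_j^2\eta_j^2|\bar u_j|_H^2\le16h^2a^\top H(I-hA)^{t-j}a=:f_j .
\]
Here $\sum_jf_j=16v^2$, and $\max_jf_j\le16\omega^2v^2$ by Lemma \ref{lem:B}. Combining the two displays gives
\[
w_j^2\|x_j\|_p^2\le2f_j+C\sum_{k>j}\kappa_{jk}w_k^2\|x_k\|_p^2 .
\]
Sum over $j$, or take the maximum over $j$, and use $C\tau\le1/2$. This proves the first two claims. Summing the first display over $j$ then proves the third.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Both $(L_k^F)$ and $(N_k^F)$ are martingale differences in reverse time. Let $L^*$ and $N^*$ be their maximal absolute partial sums. By \eqref{eq:heavy} and \eqref{eq:B2}, the conditional $L^q$ norm of $\eta_k^2|\Omega_ku_k|^2_{F_{k-1}}$ is at most $144\tau w_kx_k^2$. By \eqref{eq:mom}, \eqref{eq:B1} and \eqref{eq:B2},
\[
\E_k(L_k^F)^2\le16x_k^2\,\|H^{1/2}F_{k-1}H^{1/2}\|\,|(I-\eta_kA)u_k|^2_{B_{k-1}}\le C\omega^2w_k^2x_k^2\,\Xi .
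\]
Hence \eqref{eq:mart}, Cauchy--Schwarz and Lemma \ref{lem:bwd} give
\begin{equation}\label{eq:LNstar}
\|N^*\|_q\le C\Big(\sum_kw_k^q\|x_k\|_p^p\Big)^{1/q}\le C\bar\omega v^2,\qquad\|L^*\|_q\le C\omega v\,\|\Xi\|_q^{1/2}.
\end{equation}

Now take $F=B$. Since $144\tau\le1/2$, \eqref{eq:B1} gives
\[
\E_k|u_{k-1}|^2_{B_{k-1}}\le|u_k|^2_{B_k}-\tfrac12w_kx_k^2 .
\]
Summing \eqref{eq:LN} downward from $k=t$ yields $\Xi\le12v^2+L^*+N^*$. By \eqref{eq:LNstar}, $\|\Xi\|_q\le Cv^2+Cv\|\Xi\|_q^{1/2}$. Since $\|\Xi\|_q$ is finite, it is at most $Cv^2$. Substituting this bound into \eqref{eq:LNstar} proves all three claims.
\end{proof}

\section{Proof of the Lower Bound (Theorem \ref{thm:lower})}\label{app:lower}

\emph{The law.} Let $J:=\max\{1,1/\omega\}$ if $p<3$, and $J:=1$ otherwise. Put $\mu:=J^{-p}$. Then
\[
J\omega\le\sqrt2,\qquad\omega^\nu\le\mu J^3\omega\le\sqrt2 .
\]
Let $X$ be uniform on $\{-1,1\}^d$, let $G$ be standard normal, and let $\Pi$ be Poisson with mean $\mu$, all independent. Set
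\[
\xi:=G+J(\Pi-\mu),\qquad Y:=\langle X,\mathbf e_1\rangle\,\xi .
\]
Then $A=I$, $\beta^*=0$ and $\E[\epsilon^2XX^\top]=(1+\mu J^2)I\succeq I$. Khintchine's inequality gives $\|u^\top X\|_8\le2|u|$. Also $\E|\Pi-\mu|^p\le\E(\Pi-\mu)^2+\E(\Pi-\mu)^4\le5\mu$, so $\|\xi\|_p\le4$. Thus Assumption \ref{as} holds with the stated constants. By \eqref{eq:varlow} and \eqref{eq:varup}, $cv\le s\le Cv$.

\emph{The weights.} By \eqref{eq:rep}, $W=\sum_kz_k\xi_k$, where
\[
z_k:=\eta_k\langle X_k,\mathbf e_1\rangle\langle X_k,u_k\rangle/s
\]
depends only on the covariates. The vector $\bar u_k$ is a positive multiple of $\mathbf e_1$. So replacing $u_k$ by $\bar u_k$ gives the deterministic weight $\bar z_k:=\eta_k|\bar u_k|/s>0$.

By \eqref{eq:varlow}, $\sum_k\bar z_k^2\ge c$. Lemma \ref{lem:B} gives $h/s\le C\omega$. Using \eqref{eq:P1}, \eqref{eq:P2} and $\omega^2=16h+1/t$, we get
\[
\max_k\bar z_k\le\frac{2h}s\le C\omega,\qquad\sum_k\bar z_k\le\frac{\min\{1,2ht\}}s\le\frac{Ch}{\omega^2s}\le\frac C\omega .
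\]
Since $(\sum_k\bar z_k^2)^2\le\sum_k\bar z_k\sum_k\bar z_k^3$, it follows that
\begin{equation}\label{eq:third}
c\omega\le\sum_k\bar z_k^3\le C\omega .
\end{equation}
For these covariates, Lemma \ref{lem:bwd} applies with exponent $4$. By H\"older's inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:pert}
\sum_k\E\big[|z_k-\bar z_k|(z_k^2+\bar z_k^2)\big]\le\frac2{s^3}\sum_k\|\tilde x_k\|_4\|x_k\|_4^2\le C\sqrt\tau\,\omega .
\end{equation}

\emph{The characteristic function.} Let $\chi(x):=x-\sin x$. For $\gamma>0$, the conditional expectation of $e^{\mathrm i\gamma W}$ given the covariates equals $e^{-U-\mathrm iS}$, where
\[
U:=\sum_k\Big(\frac{\gamma^2z_k^2}2+\mu\big(1-\cos(\gamma Jz_k)\big)\Big)\ge0,\qquad S:=\mu\sum_k\chi(\gamma Jz_k).
\]
We have $\E U\le\gamma^2\E W^2/2=\gamma^2/2$. Define $\bar S$ like $S$, with $\bar z_k$ in place of $z_k$.

Fix an absolute constant $\gamma_0\in(0,1/2]$ so small that $\gamma J\bar z_k\le1$ and $\bar S\le1$ for all $\gamma\le2\gamma_0$. This is possible by \eqref{eq:third}, since $x^3/7\le\chi(x)\le x^3/6$ on $[0,1]$. We also have $|\chi(x)-\chi(y)|\le|x-y|(x^2+y^2)$ for all real $x,y$. So for $\gamma\le2\gamma_0$, \eqref{eq:third} and \eqref{eq:pert} give
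\[
\bar S\ge c\gamma^3\mu J^3\omega,\qquad\E|S-\bar S|\le C\sqrt\tau\,\gamma^3\mu J^3\omega .
\]
Recall that $\tau\le16c_1$. If $c_1$ is small enough, Jensen's inequality shows that for $\gamma\in[\gamma_0,2\gamma_0]$,
\[
-\E\sin(\gamma W)=\E[e^{-U}\sin S]\ge e^{-1/2}\sin\bar S-\E|S-\bar S|\ge c\,\omega^\nu .
\]

Finally, fix a smooth probability density $\varphi$ supported in $[\gamma_0,2\gamma_0]$. The function $f(x):=\int\sin(\gamma x)\varphi(\gamma)\,d\gamma$ is an odd Schwartz function, so $\E f(G)=0$. Integration by parts gives
\[
c\,\omega^\nu\le|\E f(W)-\E f(G)|\le\mathsf D(W)\int|f'| .
\]
The integral is an absolute constant, and the theorem follows. \qed

\section{Proof for Variance Estimation (Theorem \ref{thm:var})}\label{app:var}

Let $\Lambda:=K\sigma/\sigma_0\ge1$, and let $W^\circ$ and $s_\circ$ be as in Appendix \ref{app:bias}. By \eqref{eq:varlow}, $\sigma^2v^2\le2\Lambda^2s_\circ^2$.

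Label the third batch $t,t-1,\dots,1$ in order of arrival. In this proof, $X_k,\epsilon_k,u_k,x_k$ and $\E_k$ refer to that batch. The matrices $\Sigma_k$ are those of SGD started at $\beta^*$, for which $\rho=\sigma$. Define
\[
V(z',z''):=\sum_k\eta_k^2(X_k^\top u_k)^2(\epsilon_k-X_k^\top z')(\epsilon_k-X_k^\top z'').
\]
Let $\bar V(z',z'')$ be the same sum with $\E_k$ applied to its $k$th term. We will repeatedly use that $\eta_k(X_k^\top u_k)\epsilon_k$ and $\eta_k(X_k^\top u_k)(X_k^\top z)$ have conditional $L^p$ norms at most $\sigma x_k$ and $|z|_Hx_k$, respectively.

\emph{Removing the starting point.} Let $\Delta'$ and $\Delta''$ be the errors of the two pilot runs when they are started at $\beta^*$. Put $V^\circ:=V(\Delta',\Delta'')$. By \eqref{eq:contract},
\[
\E|\theta'-\beta^*-\Delta'|_H^2\le K^2\|A\|\sigma_0^2hr^2\le\sigma^2r^2,
\]
and the same holds for $\theta''$. We have $\hat V=V(\theta'-\beta^*,\theta''-\beta^*)$, and $V$ is affine in each argument. Lemmas \ref{lem:fwd} and \ref{lem:bwd} therefore give
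\begin{equation}\label{eq:V1}
\E|\hat V-V^\circ|\le C\sigma^2r\sum_k\E x_k^2\le C\Lambda^2r\,s_\circ^2 .
\end{equation}
The vectors $\Delta'$ and $\Delta''$ are centered, and the three batches are independent. Hence $\E V^\circ=\E V(0,0)=s_\circ^2$ exactly.

\emph{Fluctuations of $V^\circ$.} By \eqref{eq:mart} and Lemmas \ref{lem:fwd} and \ref{lem:bwd},
\[
\|V^\circ-\bar V(\Delta',\Delta'')\|_q\le C\sigma^2\Big(\sum_k\|x_k\|_p^p\Big)^{1/q}\le C\sigma^2v^2\bar\omega .
\]
Next, $\bar V(\Delta',\Delta'')-\bar V(0,\Delta'')=\langle g,\Delta'\rangle$ for a vector $g$ that is independent of $\Delta'$ and satisfies $|g|_{H^{-1}}\le(\sigma+|\Delta''|_H)\sum_kx_k^2$. Since $q\le2$, Lemmas \ref{lem:B}--\ref{lem:bwd} give
\[
\|\langle g,\Delta'\rangle\|_q\le\big\||g|_{\Sigma_t}\big\|_q\le C\sigma\omega\,\big\||g|_{H^{-1}}\big\|_q\le C\sigma^2v^2\omega .
\]
The same argument bounds $\bar V(0,\Delta'')-\bar V(0,0)$. By \eqref{eq:rep}, $\bar V(0,0)-s_\circ^2=\sum_k(L_k^\Sigma+N_k^\Sigma)$. By Lemma \ref{lem:conc}, this has $L^q$ norm at most $C\sigma^2v^2\bar\omega$. Adding the four bounds gives
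\begin{equation}\label{eq:V2}
\E|V^\circ/s_\circ^2-1|^q\le C\Lambda^p\omega^{p-2}.
\end{equation}

\emph{Studentization.} Let $F_\gamma(y):=\Phi(\gamma\sqrt{y_+})$. This function takes values in $[0,1]$. Its first two derivatives are bounded on $[1/2,3/2]$, uniformly in $\gamma$. Hence, for all real $y$,
\[
|F_\gamma(y)-\Phi(\gamma)-F_\gamma'(1)(y-1)|\le C\min\{|y-1|,|y-1|^2\}.
\]
The minimum on the right is $2$-Lipschitz in $y$ and is at most $|y-1|^q$. Using \eqref{eq:V1}, \eqref{eq:V2} and $\E V^\circ=s_\circ^2$, we obtain
\[
|\E F_\gamma(\hat V/s_\circ^2)-\Phi(\gamma)|\le C\Lambda^4(\omega^{p-2}+r).
\]

The variable $W^\circ$ depends only on the last batch, so it is independent of $\hat V$. By \eqref{eq:couple}, it differs from $\langle a,\theta_t-\beta^*\rangle/s_\circ$ by more than $r^{2/3}$ with probability at most $4r^{2/3}$. Conditioning on $\hat V$ therefore gives
\[
\Big|\PP\Big(\langle a,\theta_t-\beta^*\rangle\le\gamma\sqrt{\hat V_+}\Big)-\E F_\gamma(\hat V/s_\circ^2)\Big|\le\mathsf D(W^\circ)+5r^{2/3}.
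\]
By Theorem \ref{thm:main}, $\mathsf D(W^\circ)\le C_p\Lambda^3\omega^\nu$. Combining the last two displays completes the proof. \qed

\end{document}
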